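# When is the mean of uncertain curves uncertain? A sharp non-degeneracy criterion for Wasserstein barycenters of Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sharp criterion for the 2-Wasserstein barycenter of a population of Gaussian processes (GPs) to be non-degenerate. Mallasto and Feragen assume this property in their characterization of the barycenter, and Zemel showed that it can fail even when every GP in the population is non-degenerate. Let $K_j$ be an injective covariance in the population, and let $\kappa(\lambda)$ be the least constant for which $\kappa(\lambda)(K_j+\lambda I)$ dominates the arithmetic mean of the covariances. We prove that the barycenter is non-degenerate whenever
$$\int_0^1\frac{d\lambda}{\lambda\,\kappa(\lambda)^{1/4}}=\infty,$$
and we bound its variances from below, independently of dimension. The test is exact as a growth condition: every monotone bound on $\kappa$ with a convergent integral admits a barycenter with infinite-dimensional kernel. Thus growth of order $\log^4(1/\lambda)$ is safe, while $\log^{4+\varepsilon}(1/\lambda)$ is not. The criterion covers all finite populations of Matérn and isotropic squared exponential GPs, and it extends to infinite populations. Finally, we show that stationarity and analyticity of the kernels do not prevent degeneracy.

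## 1 Introduction

A *Gaussian process* (GP) describes a curve together with its uncertainty, and a useful average of GPs should retain that uncertainty. Mallasto and Feragen [8] proposed averaging a population $f_i\sim\mathcal{GP}(m_i,K_i)$ with weights $\xi_i$ through its 2-Wasserstein barycenter. Their main theorem says that the barycenter $\mathcal{GP}(\bar m,\bar K)$ exists and is unique. *Provided that it is non-degenerate*, the theorem also gives $\bar m=\sum_i\xi_im_i$ and shows that $\bar K$ solves
$$\sum_{i=1}^N\xi_i\big(C^{1/2}K_iC^{1/2}\big)^{1/2}=C.\tag{1}$$

The proviso concerns the unknown $\bar K$ rather than the data. When it fails, the average assigns zero variance to a linear measurement about which every member of the population is uncertain. It was conjectured that this never happens [8, Remark 3; 9], but Zemel [15] gave counterexamples. This leaves the question of what must be assumed about the data.

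We answer the question in terms of how well one covariance dominates the others after white noise is added to it. **We contribute** i) an integral test on the data that implies non-degeneracy, with an explicit variance bound; ii) a matching converse, which shows that the test identifies exactly the admissible rates of growth; and iii) a proof of non-degeneracy for standard kernel families, together with a counterexample made of two stationary GPs with entire kernels. The test does not require the Cameron–Martin spaces of the GPs to be equal, or even nested.

**Related work.** Non-degeneracy of the barycenter is known in finite dimensions [1] and for commuting covariances [9]. These are the positive cases recorded in [15], and we know of no earlier criterion for general non-commuting covariance operators. Masarotto, Panaretos and Zemel [9, 10] study (1) without assuming injectivity, and construct bounded transport maps from the barycenter to the data. Part (i) of our main theorem is essentially known from their work; the new statements are parts (ii) and (iii). Kim, Mer and Pálfia [7] solve (1) for boundedly invertible operators, a class that contains no infinite-dimensional covariance operator. Zemel [15] prescribes a degenerate barycenter and builds data around it. Our counterexamples instead control the data.

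Our proofs use the Procrustes description of the metric [9]. Yun and Zemel [14] develop this description through aligned factors, and stress that unbounded transport maps can be symmetric without being evidently self-adjoint. That distinction is the mechanism behind our results. The cutoff argument in Prop. 6 follows the Povzner–Wienholtz method for semibounded operators (see [3]). It is close in spirit to Carleman's test for Jacobi matrices [2] and to Jorgensen's off-diagonal criteria [5, 6].

**Structure.** Sec. 2 collects the facts we use. Sec. 3 proves the criterion and its sharpness. Sec. 4 treats stationary GPs, and Sec. 5 discusses what remains open.

## 2 Prerequisites

**Gaussian processes and covariance operators.** Let $\mathcal H$ be a real separable Hilbert space, such as $L^2(\mathcal X)$ for a compact index set $\mathcal X\subset\mathbb R^d$ of positive measure. A *covariance* is a positive semidefinite trace class operator on $\mathcal H$. We identify $\mathcal{GP}(m,K)$ with its Gaussian law on $\mathcal H$. Throughout, *non-degenerate* means that $K$ is injective, which is the property used in the proof of [8, Prop. 6].

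We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, $K+\lambda$ for $K+\lambda I$, and $x\otimes y$ for the operator $\langle y,\cdot\rangle x$. The relation $A\ge0$ includes self-adjointness.

**The Wasserstein metric.** The squared 2-Wasserstein distance between two GPs is the squared distance between their means plus
$$W_2^2(A,B)=\operatorname{Tr}A+\operatorname{Tr}B-2\operatorname{Tr}(A^{1/2}BA^{1/2})^{1/2},$$
where $A,B$ are their covariances [4]. A *factor* of $A$ is a Hilbert–Schmidt operator $X$ from some Hilbert space into $\mathcal H$ with $XX^*=A$. For factors with a common domain, polar decomposition gives
$$W_2^2(XX^*,YY^*)=\|X\|_2^2+\|Y\|_2^2-2\|X^*Y\|_1\le\|X-Y\|_2^2.\tag{2}$$
Equality holds if $X^*Y\ge0$. We then call $X$ and $Y$ *aligned*.

**Barycenters.** Fix weights $\xi_i>0$ with sum one. The barycenter of $f_1,\dots,f_N$ minimizes $\sum_i\xi_iW_2^2(\cdot,f_i)$. We use the following facts from [8, Thm. 4, Prop. 5] and [9, Cor. 9, Prop. 10]. The function
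$$F(C)=\sum_i\xi_iW_2^2(C,K_i)$$
attains its minimum over covariances. If some $K_i$ is injective, the minimizer $\bar K$ is unique, and $\mathcal{GP}(\sum_i\xi_im_i,\bar K)$ is the unique barycenter. We also call minimizers of $F$ barycenters.

**Lemma 1.** *Let $A,B$ be covariances.*

*(a) The factor $X=[A^{1/2},0]:\mathcal H\oplus\mathcal H\to\mathcal H$ is aligned with a factor $Y$ of $B$ such that $X^*Y=(A^{1/2}BA^{1/2})^{1/2}\oplus0$.*

*(b) If $X,Y$ are any aligned factors of $A,B$, then $(1-t)X+tY$ is a factor of a barycenter of $A,B$ with weights $(1-t,t)$.*

*Proof.* For (a), take the polar decomposition $B^{1/2}A^{1/2}=VR$ and put $Y=[B^{1/2}V,\ B^{1/2}(I-VV^*)]$. For (b), the triangle inequality gives $F\ge t(1-t)W_2^2(A,B)$, and by (2) the proposed factor attains this bound. □

## 3 Non-degeneracy of the barycenter

**Definition 2.** *Let $M=\sum_i\xi_iK_i\neq0$. The* domination profile *of $K_j$ is*
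$$\kappa_j(\lambda)=\min\{\kappa: M\le\kappa(K_j+\lambda)\}=\big\|(K_j+\lambda)^{-1/2}M(K_j+\lambda)^{-1/2}\big\|,\qquad\lambda>0.$$
*For $0\le a<b$ we put*
$$\ell_j(a,b)=\int_a^b\frac{d\lambda}{\lambda\,\kappa_j(\lambda)^{1/4}}.$$

The profile is positive, finite and non-increasing. Whether $\ell_j(0,1)$ is infinite does not depend on the weights.

Our main theorem will follow from Props. 5 and 6.

**Theorem 3.** *Let $f_i\sim\mathcal{GP}(m_i,K_i)$, $i=1,\dots,N$, let $f_j$ be non-degenerate, and let $\mathcal{GP}(\bar m,\bar K)$ be the barycenter.*

*(i) We have $\bar m=\sum_i\xi_im_i$, and $\bar K$ is the unique covariance of largest trace that solves (1). Any injective covariance solving (1) equals $\bar K$.*

*(ii) If $\ell_j(0,1)=\infty$, then the barycenter is non-degenerate. Hence (1) has exactly one injective solution among covariances.*

*(iii) For every unit vector $v$ and all $0<a<b\le1/64$,*
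$$\langle\bar Kv,v\rangle^{1/2}\ \ge\ a^{1/3}\left(\xi_j\|E_bv\|^2-\frac{125^2}{\ell_j(a,b)^2}\right),\tag{3}$$
*where $E_b$ is the spectral projection of $K_j$ for $[b^{1/12},\infty)$.*

The growth condition in (ii) cannot be weakened. This remains so if all members dominate each other and one of them is a prescribed process such as Brownian motion.

**Theorem 4.** *Let $\dim\mathcal H=\infty$, and let $K$ be an injective covariance whose decreasingly ordered eigenvalues satisfy $\sup_n\lambda_n/\lambda_{n+1}<\infty$. Fix $N\ge2$, positive weights, and a non-increasing function $w:(0,1]\to[2,\infty)$. The following are equivalent.*

*(a) $\displaystyle\int_0^1\frac{d\lambda}{\lambda\,w(\lambda)^{1/4}}=\infty$.*

*(b) The barycenter is non-degenerate for every population with $K_1=K$ and $K_i\le w(\lambda)(K+\lambda)$ for all $i$ and all $\lambda\in(0,1]$.*

*(c) We have $\dim\ker\bar K<\infty$ for every population of non-degenerate GPs with $K_1=K$ and $K_i\le w(\lambda)(K_j+\lambda)$ for all $i,j$ and all $\lambda\in(0,1]$.*

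**The transport map to the barycenter.** We first show that the map from $f_j$ to the barycenter is bounded below. The inequality behind this is an operator form of ten Berge's optimality condition in generalized Procrustes analysis [13].

**Proposition 5.** *In the setting of Theorem 3, $\bar K$ solves (1) and $\bar K\le M$. Moreover, there is a symmetric operator $S$ with domain $\operatorname{ran}K_j^{1/2}$ such that, for all $x$ in this domain and all $y\in\mathcal H$,*
$$|\langle Sx,y\rangle|\le\|K_j^{-1/2}x\|\,\|\bar K^{1/2}y\|,\tag{4}$$
$$\langle Sx,x\rangle\ge\xi_j\|x\|^2.\tag{5}$$

*Proof.* Let $\bar X=[\bar K^{1/2},0]$, and let $X_i$ be the factors of $K_i$ aligned with it by Lemma 1(a). For any factors $Y_i$ of $K_i$ with a common domain, and $Y=\sum_i\xi_iY_i$, inequality (2) gives
$$F(\bar K)\le F(YY^*)\le\sum_i\xi_i\|Y_i-Y\|_2^2=\operatorname{Tr}M-\|Y\|_2^2.$$
For the choice $Y_i=X_i$, alignment also gives
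$$F(\bar K)=\sum_i\xi_i\|X_i-\bar X\|_2^2=\operatorname{Tr}M-\|Y\|_2^2+\|Y-\bar X\|_2^2.$$
It follows that
$$\bar X=\sum_i\xi_iX_i,\qquad\Big\|\sum_i\xi_iY_i\Big\|_2\le\|\bar X\|_2\quad\text{for all choices of factors }Y_i.\tag{6}$$
Multiplying the identity by $\bar X^*$ yields (1). Convexity yields $\|\bar X^*y\|^2\le\sum_i\xi_i\|X_i^*y\|^2$, that is, $\bar K\le M$.

Define $S(X_ju)=\bar Xu$. If $X_ju=0$, then $X_j^*\bar Xu=\bar X^*X_ju=0$, and so $\bar Xu=0$ because $X_j^*$ is injective. Thus $S$ is well defined, and it is symmetric by alignment. By polar decomposition, $X_j=K_j^{1/2}W$ with $WW^*=I$. Hence the domain of $S$ is $\operatorname{ran}K_j^{1/2}$ and $Sx=\bar XW^*K_j^{-1/2}x$, which proves (4).

Finally, let $u$ be a unit vector. Apply (6) with $Y_j=X_j(I-2u\otimes u)$ and $Y_i=X_i$ for $i\ne j$. This gives
$$-4\xi_j\langle\bar Xu,X_ju\rangle+4\xi_j^2\|X_ju\|^2\le0,$$
which is (5). □

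Since $\operatorname{ran}S=\operatorname{ran}\bar K^{1/2}$, we have $\ker\bar K=\ker S^*$. In view of (5), the barycenter is therefore non-degenerate exactly when $S$ is essentially self-adjoint. The next estimate turns a direction of small variance into a vector on which the quadratic form of $S$ is small. Its proof does not use (5).

**Proposition 6.** *For every unit vector $v$ and all $0<a<b\le1/64$, there is $x\in\operatorname{ran}K_j^{1/2}$ with*
$$\langle x,v\rangle\ge\|x\|^2\ge\|E_bv\|^2,\qquad\langle Sx,x\rangle\le\frac{125^2}{\ell_j(a,b)^2}+a^{-1/3}\|\bar K^{1/2}v\|.$$

*Proof.* Drop the index $j$ and put $\eta=\|\bar K^{1/2}v\|$. Let $P_0$ be the spectral projection of $K$ for $(1/4,\infty)$, and for $k\ge1$ let $P_k$ be the one for $(4^{-k-1},4^{-k}]$. As $K$ is injective, $v=\sum_kv_k$ with $v_k=P_kv$. The indices $n,n'$ will range over $\{1,4,16,\dots\}$. Put $A_n=\kappa(4^{-3n})^{1/2}$. The spectral theorem and $\bar K\le M\le A_n^2(K+4^{-3n})$ give
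$$\begin{aligned}\|K^{-1/2}x\|&\le2^{k+1}\|x\|&&\text{for }x\in\operatorname{ran}\textstyle\sum_{i\le k}P_i,\\ \|\bar K^{1/2}y\|&\le\sqrt2\,A_n2^{-l}\|y\|&&\text{for }y\in\operatorname{ran}\textstyle\sum_{i\ge l}P_i,\quad1\le l\le3n.\end{aligned}\tag{7}$$
Define the cutoffs
$$\chi_{n,k}=\min\{1,(2-k/n)_+\},\qquad x_n=\sum_k\chi_{n,k}v_k.$$
We show that the $x_n$ are almost orthogonal for the form of $S$, and then average them.

*Diagonal terms.* Put $u_n=\sum_{k<3n}v_k$ and $\tilde x_n=\sum_k\chi_{n,k}^2v_k$. Symmetry of $S$ gives the identity of finite sums
$$\langle Sx_n,x_n\rangle=\langle S\tilde x_n,u_n\rangle-\sum_{k<l<3n}(\chi_{n,k}-\chi_{n,l})^2\langle Sv_k,v_l\rangle.$$
Write $u_n=v-(v-u_n)$. By (4) and (7), the first term is at most $4^n(\eta+\sqrt2A_n2^{-3n})$. In the sum, we have
$$|\langle Sv_k,v_l\rangle|\le2\sqrt2A_n2^{k-l}\|v_k\|\|v_l\|,\qquad|\chi_{n,k}-\chi_{n,l}|\le(l-k)/n,$$
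and the last difference vanishes unless $k/2<n<l$. Therefore
$$\langle Sx_n,x_n\rangle\le4^n\eta+\sqrt2A_n2^{-n}+2\sqrt2\,\frac{A_n}{n^2}\,\beta_n,\tag{8}$$
where
$$\beta_n=\sum_{k<l:\ k/2<n<l}(l-k)^22^{k-l}\|v_k\|\|v_l\|.$$
For given $k<l$, at most one power of four lies in $(k/2,k]$, and at most $l-k-1$ lie in $(k,l)$. By Cauchy–Schwarz,
$$\sum_n\beta_n\le\sum_{r\ge1}r^32^{-r}\sum_k\|v_k\|\|v_{k+r}\|\le26.\tag{9}$$

*Off-diagonal terms.* Let $n'\ge4n$. The vector $v-x_{n'}$ has norm at most one and lies in $\operatorname{ran}\sum_{i\ge n'}P_i$. Apply (7) to it once with the pair $(n,l=3n)$ and once with $(n',l=n')$. The geometric mean of the two bounds is
$$\|\bar K^{1/2}(v-x_{n'})\|\le\sqrt{2A_nA_{n'}}\;2^{-(3n+n')/2}.$$
Since $\|K^{-1/2}x_n\|\le4^n$ and $(n'-n)/2\ge(n+n')/4$, inequality (4) gives
$$|\langle Sx_n,x_{n'}\rangle|\le4^n\eta+\sqrt{2A_nA_{n'}}\;2^{-(n+n')/4}.\tag{10}$$

*Averaging.* Let $p$ be the smallest element of $\{1,4,16,\dots\}$ with $4^{-12p}\le b$, and let $q$ be the largest with $4^{-3q}\ge a$. Then $4^{-12q}<a<b\le4^{-3p}$ and $p\le q$. Put
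$$t_n=\frac n{\sqrt{A_n}},\qquad L=\sum_{p\le n\le q}t_n,\qquad x=\frac1L\sum_{p\le n\le q}t_nx_n.$$
The sum of $n2^{-n/4}$ over powers of four is less than $4$. Hence (8)–(10) imply
$$\langle Sx,x\rangle\le4^q\eta+\frac{16\sqrt2+52\sqrt2}{L^2}\le a^{-1/3}\eta+\frac{100}{L^2}.$$
The intervals $[4^{-12n},4^{-3n}]$ with $p\le n\le q$ cover $[a,b]$, and $\kappa\ge A_n^2$ on the interval with index $n$. Thus $\ell(a,b)\le9(\log4)L\le12.5L$, which gives the asserted bound on $\langle Sx,x\rangle$.

Lastly, $x=\sum_kc_kv_k$ with $0\le c_k\le1$, and $c_k=1$ for $k\le p$. Since $4^{-p}\le b^{1/12}$, we get $\langle x,v\rangle\ge\|x\|^2\ge\|E_bv\|^2$. □

*Proof of Theorem 3.* Every covariance $C$ solving (1) has $F(C)=\operatorname{Tr}M-\operatorname{Tr}C$. As $\bar K$ solves (1) and is the unique minimizer of $F$, it is the unique solution of largest trace.

Now let $C$ be an injective solution. Since $0\le(C^{1/2}K_iC^{1/2})^{1/2}\le C/\xi_i$, this square root equals $C^{1/2}T_iC^{1/2}$ for a bounded $T_i\ge0$. Injectivity gives $\sum_i\xi_iT_i=I$ and $K_i=T_iCT_i$. For any covariance $C'$, the Cauchy–Schwarz inequality gives
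$$2\|C'^{1/2}T_iC^{1/2}\|_1\le\operatorname{Tr}(T_iC')+\operatorname{Tr}(T_iC).$$
By (2), $F(C')\ge\operatorname{Tr}M-\operatorname{Tr}C=F(C)$. So $C=\bar K$, which proves (i).

Part (iii) follows from (5) and Prop. 6. For (ii), suppose that $\bar Kv=0$ with $\|v\|=1$. Then (3) gives $\xi_j\|E_bv\|^2\le125^2/\ell_j(a,b)^2$. Letting $a\to0$ shows that $E_bv=0$ for all small $b$. But $E_bv\to v$ as $b\to0$, a contradiction. □

**Sharpness.** We construct a positive band matrix that has a band inverse and is not essentially self-adjoint, and use it as a transport map.

**Proposition 7.** *Let $K$ and $w$ be as in Theorem 4, and suppose that the integral in (a) converges. Then there is an injective covariance $K'$ with*
$$K'\le w(\lambda)(K+\lambda),\qquad K\le w(\lambda)(K'+\lambda)\qquad(0<\lambda\le1),\tag{11}$$
*such that the barycenter of $K,K'$ has infinite-dimensional kernel for all positive weights.*

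*Proof.* Let $R=\sup_n\lambda_n/\lambda_{n+1}$. By repeatedly choosing the first eigenvalue that is at most half the previous choice, we obtain a subsequence whose consecutive ratios lie in $[2,2R]$. Split its indices into the infinitely many progressions $\{2^r(2i-1):i\ge1\}$, $r\ge0$.

Fix one progression, with eigenvalues $\nu_1>\nu_2>\cdots$. Their consecutive ratios are bounded and at least $2$. We say that the two eigenvectors for $\nu_{2k}$ and $\nu_{2k+1}$ have *level* $k$. We work on the closed span of the levels $k\ge k_0$, identified with $\ell^2\oplus\ell^2$. Constants $c$ may depend on $K$ and $r$, but not on $k_0$, $k$ or $\lambda$.

*The transport matrix.* Put $g_k=\min\{w(2^{-k})^{1/4},k^2\}$ for $k\ge1$. This sequence is non-decreasing and at least $1$, and $\sum_k1/g_k<\infty$ by assumption. For each eigenvalue $\nu$ of level $k$,
$$g_{k+2}^4\,\frac{\nu}{\nu+\lambda}\le c\,w(\lambda)\qquad(0<\lambda\le1).\tag{12}$$
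Indeed, if $\lambda\le2^{-k-2}$ then $g_{k+2}^4\le w(\lambda)$. Otherwise $\nu\le c4^{-k}$ bounds the left side by $c(k+2)^82^{-k}$.

For $k\ge k_0$ define
$$y_k=g_k^{-1/2},\qquad q_k=\frac2{y_ky_{k+1}}\sum_{l=k_0}^ky_l^2,$$
and put $q_{k_0-1}=0$. Then $\varepsilon=\|y\|^2$ tends to zero as $k_0\to\infty$, and $q_k\le2\varepsilon g_{k+1}$. We assume $\varepsilon\le1$. Let $Q$ be the skew-symmetric matrix given by $(Qx)_k=q_kx_{k+1}-q_{k-1}x_{k-1}$. By construction, $Qy=2y$. Set
$$T=\begin{pmatrix}I&Q\\0&I\end{pmatrix}^{\!\top}\begin{pmatrix}I&Q\\0&I\end{pmatrix}=\begin{pmatrix}I&Q\\-Q&I-Q^2\end{pmatrix},\qquad T^{-1}=\begin{pmatrix}I-Q^2&-Q\\Q&I\end{pmatrix}.$$
These symmetric band matrices act on arbitrary sequences and are inverse to each other. The matrix $T$ is positive on finitely supported vectors, and yet
$$T(y,-y)=-(y,-y).\tag{13}$$

*Domination.* The entries of $T^{\pm1}-I$ between levels $k$ and $l$ vanish for $|k-l|>2$, and otherwise have modulus at most $c\varepsilon g_{\min(k,l)+2}^2$. Eigenvalues at such nearby levels are comparable. Let $\Pi$ be the spectral projection of $K$ for $(\lambda,\infty)$; on its range, $\nu/(\nu+\lambda)\ge1/2$. By (12), all entries of
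$$K^{1/2}(T-I)(K+\lambda)^{-1/2}\qquad\text{and}\qquad\Pi K^{1/2}(T^{-1}-I)K^{-1/2}$$
have modulus at most $c\varepsilon\sqrt{w(\lambda)}$. Each row and column has at most ten non-zero entries. For large $k_0$, both operator norms are therefore at most $\frac14\sqrt{w(\lambda)}$ for all $\lambda\in(0,1]$. Since $1+\frac14\sqrt w\le\sqrt w$ for $w\ge2$, every finitely supported $x$ satisfies
$$\begin{aligned}\|K^{1/2}Tx\|^2&\le w(\lambda)\langle(K+\lambda)x,x\rangle,\\ \|K^{1/2}x\|^2&\le\|\Pi K^{1/2}x\|^2+\lambda\|x\|^2\le w(\lambda)\|K^{1/2}Tx\|^2+\lambda\|x\|^2.\end{aligned}\tag{14}$$
Also $\|(T-I)K^{1/2}\|_2\le c\varepsilon$, because $g_k\le k^2$. We increase $k_0$ until this is at most $2^{-r}$.

*Conclusion.* Let $T$ now be the direct sum of these matrices over all $r$, extended by the identity on the unused eigenvectors. The matrix $Y=TK^{1/2}$ is Hilbert–Schmidt. Put $K'=YY^*$. Then (14) and density give (11). If $Y^*x=0$, then $Tx=0$ coordinatewise, and applying $T^{-1}$ gives $x=0$. So $K'$ is injective.

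The factors $K^{1/2}$ and $Y$ are aligned. Regard $T$ as an operator on the finitely supported vectors. By Lemma 1(b), the barycenter with weights $(1-t,t)$ has kernel $\ker(T^*+s)$, where $s=(1-t)/t$. For $s=1$ this space is infinite-dimensional, as (13) supplies one vector for each $r$. For a densely defined non-negative symmetric operator, $\dim\ker(T^*+s)$ is the same for all $s>0$ [11, Sec. X.1]. □

*Proof of Theorem 4.* Under the hypothesis of (b) we have $\kappa_1\le w$, so (a) implies (b) by Theorem 3. Clearly (b) implies (c). If (a) fails, take $K_2=\dots=K_N=K'$ from Prop. 7; then (c) fails. □

**Infinite populations.** Let $K_\omega$ be a random covariance with $\mathbb E\operatorname{Tr}K_\omega<\infty$. Then $C\mapsto\mathbb EW_2^2(C,K_\omega)$ has a minimizer $\bar K$ [12, Thm. 1]. Define $\ell_\omega$ as in Definition 2, with $M=\mathbb EK_\omega$. The criterion remains valid even if no single member has positive weight.

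**Theorem 8.** *If the event $G=\{K_\omega\text{ is injective and }\ell_\omega(0,1)=\infty\}$ has positive probability, then $\bar K$ is injective.*

*Proof.* The factors $X_\omega$ of Lemma 1(a) are measurable, since the polar part of an operator $B$ is the strong limit of $B(|B|+1/n)^{-1}$. With expectations in place of sums, the proof of Prop. 5 gives (6) and $\bar K\le M$. On $G$ it also gives symmetric operators $S_\omega$ satisfying (4), so Prop. 6 applies to them.

We need a substitute for (5). Let $u_\omega\in\mathcal H\oplus\mathcal H$ be bounded and measurable. Adjoin a new orthogonal unit vector $e$ to this space, and extend all factors by zero. Apply (6) to
$$Y_\omega=X_\omega\exp\big(s(u_\omega\otimes e-e\otimes u_\omega)\big)=X_\omega+s(X_\omega u_\omega)\otimes e-\tfrac{s^2}2(X_\omega u_\omega)\otimes u_\omega+O(|s|^3\|X_\omega\|_2).$$
In $\|\mathbb EY_\omega\|_2^2$ the term of order $s$ vanishes, and the term of order $s^2$ yields
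$$\|\mathbb EX_\omega u_\omega\|^2\le\mathbb E\langle\bar Xu_\omega,X_\omega u_\omega\rangle.\tag{15}$$

Suppose $\bar Kv=0$ with $\|v\|=1$, and let $\delta>0$. For $\omega\in G$, Prop. 6 shows that the open set
$$\{u:\langle X_\omega u,v\rangle>\tfrac12,\ \langle\bar Xu,X_\omega u\rangle<\delta\}$$
is non-empty. Fix a dense sequence in $\mathcal H\oplus\mathcal H$, and let $G_m\subset G$ be the event that one of its first $m$ terms lies in this set. Let $u_\omega$ be the first such term on $G_m$, and zero elsewhere. Then (15) gives $\mathbb P(G_m)^2/4\le\delta$. Letting $m\to\infty$ and then $\delta\to0$ gives $\mathbb P(G)=0$, a contradiction. □

## 4 Stationary processes

**Standard kernels.** For a stationary GP on $\mathcal X$, normalize the spectral density $\rho$ so that $\langle K\phi,\phi\rangle=\int|\hat\phi|^2\rho$. Here $\hat\phi$ is the unitary Fourier transform of $\phi$ extended by zero.

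**Corollary 9.** *Let $f_1,\dots,f_N$ have spectral densities satisfying $\rho_1>0$ and*
$$\rho_i\le c\,\rho_1\log^4(e+1/\rho_1)\qquad\text{almost everywhere, for all }i.$$
*Then their barycenter is non-degenerate. This remains true after each $f_i$ is conditioned on its own finite set of point observations with independent Gaussian noise of positive variance.*

*Proof.* We have $\rho\log^4(e+1/\rho)\le c'\log^4(e+1/\lambda)(\rho+\lambda)$ for all $\rho,\lambda>0$. This is clear for $\rho\ge\lambda$. For $\rho<\lambda$, use
$$\log(e+1/\rho)\le\log(e+1/\lambda)\,\big(1+\log(\lambda/\rho)\big)$$
and the boundedness of $r^{-1}(1+\log r)^4$ on $[1,\infty)$. By Plancherel's theorem, $\kappa_1(\lambda)\le cc'\log^4(e+1/\lambda)$, and so $\ell_1(0,1)=\infty$.

Let $k$ be a prior kernel and put $h=\int\phi(x)k(x,\cdot)\,dx$. The prior variance of $\langle f,\phi\rangle$ is $\|h\|_k^2$, in the reproducing kernel norm. After observations at points $z_l$ with noise variance $\sigma^2$, it is $\langle(I+B)^{-1}h,h\rangle_k$, where $B=\sigma^{-2}\sum_lk(z_l,\cdot)\otimes k(z_l,\cdot)$ is bounded. The posterior covariance thus lies between $K/(1+\|B\|)$ and $K$. Conditioning therefore preserves injectivity and increases $\kappa_1$ by at most a constant factor. □

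The corollary covers every finite population of Matérn and isotropic squared exponential GPs, with arbitrary and differing hyperparameters. Take for $f_1$ the roughest Matérn member or, if there is none, the member with the shortest length scale. In particular, it covers noisy GP regression with Gaussian kernels and individually fitted bandwidths, the kernel family used for the temperature curves in [8].

**A stationary counterexample.** Stationary covariances on a circle commute, so non-degeneracy passes to their barycenters. On an interval this fails, however smooth the kernels are.

**Theorem 10.** *For every $t\in(0,1)$ there are two non-degenerate stationary GPs on $[-1,1]$, with entire covariance functions, whose barycenter with weights $(1-t,t)$ has infinite-dimensional kernel.*

We build the kernels one frequency at a time. Let $\mathcal H_e$ be the even functions in $L^2[-1,1]$, and let $c_\theta(x)=\cos\theta x$. Call a pair $X,Y:\mathbb R^n\to\mathcal H_e$ *strictly aligned* if $X^*Y$ is positive definite. Then $(1-t)X+tY$ is injective, and we write $P(X,Y)$ for the orthogonal projection onto its range.

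**Lemma 11.** *Let $X,Y$ be strictly aligned, let $V\subset\ker P(X,Y)$ be finite-dimensional, and let $\delta>0$. There are $\theta>2$, $\theta'\in[1,2]$ outside any given finite set, numbers $0<a\le\delta e^{-\theta^2}$ and $0<b\le\delta e^{-\theta'^2}$, and strictly aligned factors $X',Y':\mathbb R^{n+1}\to\mathcal H_e$ of*
$$XX^*+a\,c_\theta\otimes c_\theta\qquad\text{and}\qquad YY^*+b\,c_{\theta'}\otimes c_{\theta'},$$
*such that $\|P(X',Y')|_V\|<\delta$.*

*Proof.* Put $z=c_\theta-X(Y^*X)^{-1}Y^*c_\theta$, so that $Y^*z=0$. As $\theta\to\infty$, we have $z\to0$ weakly and $\|z\|\to1$. Fix $\theta$ so large that $[(1-t)X+tY,\ z]$ is injective and the projection onto its range has norm less than $\delta$ on $V$. These two properties survive small perturbations and rescaling of the last column. Since $z$ is even and non-zero, $\theta'\mapsto\langle z,c_{\theta'}\rangle$ is a non-zero entire function. Choose an admissible $\theta'$ at which it does not vanish.

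For $a>0$ put
$$A=XX^*+a\,c_\theta\otimes c_\theta,\qquad D=(Y^*AY)^{1/2},\qquad X_a=AYD^{-1}.$$
Then $X_a^*Y=D$, and $X_a\to X$ as $a\to0$. Fix $a$ so small that the two properties hold with $X_a$ in place of $X$. The operator $A$ has rank $n+1$. The Schur complement $A-X_aX_a^*$ is positive semidefinite and non-zero, and its range lies in $\operatorname{ran}A\cap\ker Y^*=\mathbb Rz$. So it equals $\gamma^2z\otimes z$ with $\gamma>0$, and $X'=[X_a,\gamma z]$ is a factor of $A$.

For $b>0$ the matrix
$$G_b=X'^*[Y,\sqrt b\,c_{\theta'}]=\begin{pmatrix}D&\sqrt b\,X_a^*c_{\theta'}\\0&\gamma\sqrt b\,\langle z,c_{\theta'}\rangle\end{pmatrix}$$
is invertible. Choose an orthogonal matrix $U_b$ with $G_bU_b=(G_bG_b^*)^{1/2}$. Then $Y'=[Y,\sqrt b\,c_{\theta'}]U_b$ is strictly aligned with $X'$. As $b\to0$, every limit point $U$ of $U_b$ satisfies $(D\oplus0)U=D\oplus0$, so $Y'\to[Y,0]$. Hence
$$(1-t)X'+tY'\to[(1-t)X_a+tY,\ (1-t)\gamma z],$$
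and every sufficiently small $b$ works. □

*Proof of Theorem 10.* Start from $X_1=Y_1=[c_1]$, and write $P_n=P(X_n,Y_n)$. At stage $n$ we have vectors $v_{m,n}\in\ker P_n$ for $m<n$. Choose a unit vector $v_{n,n}\in\ker P_n$ orthogonal to all $v_{m,m}$ with $m<n$. Apply Lemma 11 with $V=\operatorname{span}\{v_{m,n}:m\le n\}$ and $\delta=4^{-n}$, exchanging the roles of $(X,1-t)$ and $(Y,t)$ at every second stage. This defines $X_{n+1},Y_{n+1}$. Put $v_{m,n+1}=(I-P_{n+1})v_{m,n}$.

The limits $v_m=\lim_nv_{m,n}$ exist and satisfy $\|v_m-v_{m,m}\|\le\frac43\,4^{-m}$. The $v_{m,m}$ are orthonormal and the squared errors sum to less than one, so the $v_m$ are linearly independent.

The operators $X_nX_n^*$ and $Y_nY_n^*$ increase to covariances
$$A=\sum_na_n\,c_{\alpha_n}\otimes c_{\alpha_n},\qquad B=\sum_nb_n\,c_{\beta_n}\otimes c_{\beta_n}.$$
They converge in $W_2$, since $W_2^2(A,X_nX_n^*)\le\operatorname{Tr}(A-X_nX_n^*)$ by (2), and likewise for $B$. Define
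$$k_1(x,x')=\sum_na_n\cos\alpha_n(x-x'),\qquad k_2(x,x')=\sum_nb_n\cos\beta_n(x-x').$$
The coefficient bounds in Lemma 11 make both kernels entire. Each uses infinitely many distinct frequencies in $[1,2]$. If $K_i\phi=0$, the entire function $\hat\phi$ vanishes at all of these, and so $\phi=0$. Thus both GPs are non-degenerate.

The operators $K_1,K_2$ split over the even and odd functions, with even parts $A,B$. Direct sums of aligned factors are aligned, so by Lemma 1 their barycenter splits as well. It remains to show that the barycenter $\bar C$ of $A,B$ annihilates each $v=v_m$.

Let $F$ be the objective for $A,B$, and let $C_n$ be the covariance with factor $(1-t)X_n+tY_n$. By Lemma 1(b) and the convergence in $W_2$, we have $F(C_n)\to\min F$. The $C_n$ are bounded and $C_nv_{m,n}=0$, so $\langle C_nv,v\rangle\to0$. With $\Pi$ the projection onto $v^\perp$, inequality (2) gives $W_2(C_n,\Pi C_n\Pi)\to0$. Therefore
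$$\inf\{F(C):Cv=0\}=\min F.$$
On covariances with $Cv=0$, the function $F$ differs by a constant from the barycenter objective for $\Pi A\Pi$ and $\Pi B\Pi$ on $v^\perp$. So the infimum is attained. By uniqueness it is attained at $\bar C$, and $\bar Cv=0$. □

## 5 Discussion and future work

We have replaced the non-degeneracy hypothesis in the barycenter theorem of [8] by a condition on the data, and determined exactly how fast the domination profile may grow. The bound (3) contains no dimension. An inequality $M\le\kappa(K_j+\lambda)$ is preserved under orthogonal compression, so one bound on the profile serves all such discretizations of a population.

Theorem 4 is an exact statement about growth bounds. The test is not necessary for an individual population: commuting injective covariances have an injective barycenter whatever their profiles. A criterion that combines domination with approximate commutation would be a natural next step. Squared exponential kernels with incomparable anisotropies provide a test case, and Theorem 10 shows that their stationarity and smoothness alone will not decide it.
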